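\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}

\begin{document}
\title{Exceptional mean strengths in multi-component neural networks:\\ a sharp defect relation and its converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study synaptic matrices $W=J\Lambda+M$ of networks with $m\ge2$ types of neurons, where the rank-one matrix $M$ holds the balanced mean strengths. Rajan and Abbott for Gaussian $J$, and Wei for orthogonally invariant $J$, found that the limit spectrum does not depend on $M$. We determine how much of this survives under arbitrary correlations. Assume only that a deterministic limit spectrum exists for almost every choice of means. Then the limits agree with one law $\rho_*$ outside countably many hyperplanes. Over any family of means in general position, their total variation distances from $\rho_*$ sum to at most $(m-1)(1+s)$, where $s$ is the mass of the singular part of $\rho_*$. This bound is attained for every $m$ and $s$. When the entries of $J$ have mean square $1/N$ and $\rho_*$ is the law of the Gaussian network, we characterize exactly which spectra can occur together at countably many means in general position. Each admissible family is produced by a single ensemble whose joint moments are exactly Gaussian up to an order that tends to infinity, at an unspecified rate.
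\end{abstract}

\section{Introduction}

A standard model for the connections of a large neural network is a random matrix whose columns are grouped by the type of the presynaptic neuron. It has the form $W=J\Lambda+M$. Here $J$ is random, the diagonal matrix $\Lambda$ gives each type its own variance, and the rank-one matrix $M$ gives each type its own mean. Rajan and Abbott \cite{ra} observed, for two types and Gaussian $J$, that changing the balanced means leaves the bulk of the spectrum in place. Wei \cite{wei} used planar diagrams to extend this to $m$ types and to orthogonally invariant ensembles, and computed the density in the Gaussian case. The discussion in \cite{wei} suggests that much less is needed, namely the Gaussian pair covariance and the column structure of $M$.

The later rigorous work relies on specific kinds of randomness. For independent identically distributed entries, the circular law survives a low-rank mean of polynomial size \cite{tv,bor}, although outliers appear \cite{tao}. Wei's density was extended in \cite{afm} and is covered by the theorems on variance profiles in \cite{chnr}. Invariant ensembles and their low-rank perturbations are treated in \cite{gkz,bgr}, and entries with decaying correlations in \cite{ak}. On the negative side, it is classical that limiting moments do not determine the eigenvalues of a non-normal matrix; see \cite{sn}. Han and Song \cite{hs} recently gave matrices with independent entries that differ by rank $o(N)$ and have different limit spectra.

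Such examples compare two matrices. The claim in \cite{ra,wei} concerns a whole family, since one ensemble is combined with every choice of means. This raises a different question. For a single ensemble with arbitrary correlations, how many means can change the spectrum, by how much, and which spectra can occur together?

In section 2 we show that the changes obey a sum rule whose sharp constant is set by the number of types. The characteristic polynomial is affine in the means, so a choice of means is a hyperplane and the eigenvalues are its intersections with a rational curve. The upper bound is then an application of the potential theory that Eremenko and Sodin \cite{es,icm} developed for Nevanlinna's defect relation. Sodin \cite{sod} studied the corresponding questions for sequences of rational functions.

In section 3 we prove our main result, which solves the inverse problem when the typical spectrum is Wei's law. It is a matrix counterpart of the inverse problem solved by Drasin \cite{dra} for meromorphic functions, with the full exceptional spectra prescribed along with their defects. The ensembles can be given exactly Gaussian moments up to any fixed order. For two types, for example, the spectrum can follow Wei's law at every irrational mean and differ from it at every rational mean. Section 4 discusses the scope of the results, and the appendices prove four lemmas.

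\section{Synaptic strength of arbitrary distribution}

Fix $m\ge2$, positive rational fractions $f_1,\dots,f_m$ with sum 1, and $\sigma_1,\dots,\sigma_m>0$. Let $q$ be a common denominator of the $f_i$, let $N=qn$, and put
\[
\Lambda=\mathrm{diag}(\sigma_1I_{f_1N},\dots,\sigma_mI_{f_mN}).
\]
The mean strengths $(\mu_1,\dots,\mu_m)$ are balanced if $\sum f_i\mu_i=0$. With the squared norm $\sum f_i\mu_i^2$, the balanced means form a Euclidean space of dimension
\[
d=m-1 .
\]
We fix orthonormal coordinates on it and write $\mu\in\R^d$. The synaptic matrix is
\begin{equation}\label{eq:w}
W(\mu)=J\Lambda+M(\mu),\qquad M(\mu)=\theta\,u\,(V\mu)^T .
\end{equation}
Here $u=N^{-1/2}(1,\dots,1)^T$, and the $d$ columns of $V$ are orthonormal, orthogonal to $u$ and constant on each type. The scale is $\theta=N^\gamma$ for any fixed real $\gamma$. The value $\gamma=1/2$ is used in \cite{ra}, and $\gamma=1$ gives entries of order one, as in \cite{wei}.

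An \emph{ensemble} is any sequence of real $N\times N$ random matrices $J$. Let $\nu(W)$ be the normalized counting measure of the eigenvalues of $W$. We say that $W(\mu)$ has \emph{limit spectrum} $\rho_\mu$ if $\nu(W(\mu))$ converges weakly, in probability, to a deterministic probability measure $\rho_\mu$ on $\C$. We compare spectra in total variation,
\[
\|\rho-\rho'\|=\sup_E|\rho(E)-\rho'(E)|\in[0,1].
\]
Means are in \emph{general position} if any $d+1$ or fewer of them are affinely independent. For $m=2$ this says only that they are distinct. The logarithmic potential of $\rho$ is $U^\rho(z)=\int\log|z-\zeta|\,d\rho(\zeta)$.

\begin{theorem}\label{t:defect}
Take any ensemble, let $\mathcal C$ be the set of $\mu$ for which $W(\mu)$ has a limit spectrum, and assume that $\mathcal C$ has full Lebesgue measure.

(a) There is a law $\rho_*$ such that the set $\{\mu\in\mathcal C:\rho_\mu\ne\rho_*\}$ lies in countably many affine hyperplanes.

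(b) Let $s$ be the mass of the part of $\rho_*$ that is singular with respect to area. If $\mu^1,\mu^2,\dots\in\mathcal C$ are in general position, then
\begin{equation}\label{eq:defect}
\sum_j\|\rho_{\mu^j}-\rho_*\|\le d\,(1+s).
\end{equation}

(c) For every $s\in[0,1]$, some ensemble and some such means give equality.
\end{theorem}

We use two published results.

\medskip\noindent
(ES) \cite{es}, see also \cite{icm}. Let $\phi_*,\phi_1,\dots,\phi_r$ be subharmonic in the plane, none identically $-\infty$, and let $r>2l$. If the maximum of any $l+1$ of the $\phi_j$ equals $\phi_*$, then $\sum_j\Delta\phi_j\ge(r-2l)\Delta\phi_*$ as measures.

\medskip\noindent
(APR) \cite[Theorem 1.1]{apr}. If $\phi$ is locally integrable and $\Delta\phi$ is a locally finite signed measure, then the absolutely continuous part of $\Delta\phi$ vanishes almost everywhere on $\{\phi=0\}$.

\begin{proof}
\emph{Step 1. The typical law.} Put $\xi(\mu)=(1,\mu)\in\R^{d+1}$, and let a dot denote the bilinear product. Since $M(\mu)$ has rank at most one,
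\[
\det(z-W(\mu))=\xi(\mu)\cdot P(z),\qquad
P(z)=\big(\det(z-J\Lambda),\,-\theta V^T\adj(z-J\Lambda)\,u\big).
\]
Define the subharmonic functions
\[
S_N=\frac1N\log|P|,\qquad S_{N,\mu}=\frac1N\log|\xi(\mu)\cdot P| .
\]
Both are $\log|z|+o(1)$ at infinity. Thus $\Delta S_N/2\pi$ is a probability measure, and $\Delta S_{N,\mu}/2\pi=\nu(W(\mu))$.

Let $\mu$ be a standard Gaussian vector and $b\in\C^{d+1}$ a unit vector. The real or the imaginary part of $\xi(\mu)\cdot b$ is a Gaussian variable with second moment at least $1/2$. It lies in $[-t,t]$ with probability at most $Ct$, so $\E|\log|\xi(\mu)\cdot b||\le C$. For a smooth compactly supported $\psi$ we get, whatever $J$ is,
\[
\E_\mu\Big|\int\psi\,d\nu(W(\mu))-\frac1{2\pi}\int S_N\,\Delta\psi\Big|\le\frac{C_\psi}N .
\]
Comparing two independent choices of $\mu$ shows that $\rho_\mu$ equals one law $\rho_*$ for almost every $\mu$. It also follows that $\Delta S_N/2\pi\to\rho_*$ weakly in probability.

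\emph{Step 2. Limits of the potentials.} It suffices to prove (b) for finitely many means, and we may assume there are at least $d+1$ of them. For any set $I$ of $d+1$ indices, the vectors $\xi(\mu^j)$, $j\in I$, form a basis. Hence, uniformly in $z$,
\begin{equation}\label{eq:max}
S_{N,\mu^j}\le S_N+O(1/N),\qquad \max_{j\in I}S_{N,\mu^j}=S_N+O(1/N).
\end{equation}
Choose a subsequence and a realization along which all the measures above converge.

Each of our functions equals its average over the unit circle plus the integral of $\log(|z-\zeta|/\max(1,|\zeta|))$ against its measure. These integrals converge in $L^1_{\rm loc}$. Subtract from all the functions the circle average of $S_N$, and pass to a further subsequence. Then $S_N$ tends to a subharmonic $\phi_*$ with $\Delta\phi_*=2\pi\rho_*$. Each $S_{N,\mu^j}$ tends either to a subharmonic $\phi_j$ with $\Delta\phi_j=2\pi\rho_{\mu^j}$, or to $\phi_j\equiv-\infty$. By Eq.~\eqref{eq:max}, any $d+1$ of the $\phi_j$ have maximum $\phi_*$.

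\emph{Step 3. The sum rule.} Let $\eta_j$ be the density, with respect to $\rho_*$, of the part of $\rho_{\mu^j}$ that is absolutely continuous with respect to $\rho_*$. Then
\[
\|\rho_{\mu^j}-\rho_*\|=\int(1-\eta_j)_+\,d\rho_* .
\]
Suppose that $l_0\le d$ of the $\phi_j$ are identically $-\infty$. Apply (ES) with $l=d-l_0$ to every subset $Q$ of the other indices. It gives $\sum_{j\in Q}(1-\eta_j)\le2l$ at $\rho_*$-almost every point; this is trivial if $|Q|\le2l$ or $l=0$. Therefore
\[
\sum_j(1-\eta_j)_+\le2(d-l_0)+l_0\le2d\qquad\rho_*\text{-almost everywhere}.
\]
By (APR), the area densities of $\rho_{\mu^j}$ and $\rho_*$ agree almost everywhere on $\{\phi_j=\phi_*\}$. At each point at most $d$ of the $\phi_j$ differ from $\phi_*$. So the bound $2d$ improves to $d$ almost everywhere for the absolutely continuous part of $\rho_*$. Integration gives $2ds+d(1-s)$, which is (b).

For (a), fix $\epsilon>0$ and take a maximal subset in general position of $\{\mu\in\mathcal C:\|\rho_\mu-\rho_*\|>\epsilon\}$. By (b) it has at most $2d/\epsilon$ points. Every member of the set lies in the affine hull of at most $d$ of these points, so the set is covered by finitely many hyperplanes. Now let $\epsilon=1,\frac12,\frac13,\dots$.

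\emph{Step 4. Equality.} The case $s=0$ is contained in the corollary in section 3. Let $s>0$, and let $\beta$ be the uniform probability measure on the two disks of radius $1/2$ about $\pm1$. Put
\[
\rho'=\tfrac12(\delta_1+\delta_{-1}),\qquad
\rho''=\tfrac s2(\delta_{\rm i}+\delta_{-\rm i})+(1-s)\beta .
\]
We have $U^\beta\ge U^{\rho'}$, with equality off the disks. Hence $U^{\rho''}-U^{\rho'}$ has the sign of $\operatorname{Re}z^2$, and
\[
\max(U^{\rho'},U^{\rho''})=(1-s)U^\beta+\tfrac s2\log\max(|z^2-1|,|z^2+1|).
\]
The Laplacian of this function is $2\pi\rho_*$, where $\rho_*=(1-s)\beta+s\beta'$ and $\beta'$ is a probability measure on the lines $\operatorname{Re}z^2=0$. Thus $\|\rho'-\rho_*\|=1$ and $\|\rho''-\rho_*\|=s$.

Choose real, even, monic polynomials $F_0,F_1$ of degree $2a\in\{N-d,N-d+1\}$, whose zeros are bounded and have limit laws $\rho',\rho''$. Let $T$ be the companion matrix of $F_0$, with cyclic vector $e_1$. There is a real $y\ne0$ with $y^T\adj(z-T)e_1=F_0-F_1$, and the coefficient of $z^{2a-1}$ shows that $y^Te_1=0$.

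Take a $2a$-dimensional subspace that contains $u$ and the first column $v_1$ of $V$, and is orthogonal to the other columns. A linear change of variables carries the vector $e_1$ and the functional $y^T$ to $u$ and $\theta v_1^T$. Let $J\Lambda$ be the image of $T$ on this subspace, and zero on its complement. If $t$ is the first coordinate of $\mu$, then
\[
\det(z-W(\mu))=z^{N-2a}\big((1-t)F_0+tF_1\big).
\]
The limit spectrum is $\rho'$ for $t=0$ and $\rho''$ for $t=1$. It is $\rho_*$ for all other $t$, because the two potentials differ almost everywhere. Generic choices of $d$ means with $t=0$ and $d$ means with $t=1$ are in general position, and give the sum $d(1+s)$.
\end{proof}

\section{Synaptic strength with Gaussian moments}

Let $G$ have independent real Gaussian entries with mean 0 and variance $1/N$. The matrix $G\Lambda$ has a rotation invariant limit spectrum $\rho_G$, computed in \cite{wei} and proved in \cite{chnr}. It is supported on the disk of radius $r_0=(\sum f_i\sigma_i^2)^{1/2}$. Its mass $x$ outside a radius $r\le r_0$ solves
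\[
\sum_{i=1}^m\frac{f_i\sigma_i^2}{r^2+x\sigma_i^2}=1 .
\]
Its density is continuous on the closed disk. We write $U=U^{\rho_G}$. This function is $C^1$ and equals $\log|z|$ for $|z|\ge r_0$.

We call $J$ \emph{Gaussian to order $k$} if every polynomial of degree at most $k$ in the entries has exactly the same expectation for $J$ as for $G$.

\begin{theorem}\label{t:inverse}
Let $\mu^1,\mu^2,\dots$ be a finite or infinite sequence of means in general position, and let $\rho_1,\rho_2,\dots$ be probability measures on $\C$. The following are equivalent.

(i) There is an ensemble with $\E J_{ab}^2=1/N$ such that $W(\mu^j)$ has limit spectrum $\rho_j$ for all $j$, and $W(\mu)$ has limit spectrum $\rho_G$ for almost every $\mu$.

(ii) Each $\rho_j$ has compact support, is symmetric under complex conjugation, and satisfies $U^{\rho_j}\le U$. Moreover, every point of the plane lies in at most $d$ of the sets
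\[
D_j=\{z:U^{\rho_j}(z)<U(z)\}.
\]

(iii) There is an ensemble, Gaussian to some order $k_N\to\infty$, such that $W(\mu^j)$ has limit spectrum $\rho_j$ for all $j$, and $W(\mu)$ has limit spectrum $\rho_G$ for every $\mu$ that is not in the affine hull of $d$ or fewer of the $\mu^j$.
\end{theorem}

\begin{corollary}
Given means $\mu^j$ in general position, numbers $a_j$ occur as the distances $\|\rho_j-\rho_G\|$ for an ensemble as in (iii) if and only if $0\le a_j\le1$ and $\sum a_j\le m-1$.
\end{corollary}

\begin{proof}[Proof of the corollary]
Necessity is Theorem~\ref{t:defect}(b). For the converse, lay open intervals of lengths $a_j$ end to end in $[0,d]$ and reduce them modulo 1. Each point is covered at most $d$ times. In the radial coordinate $\rho_G(|z|<r)\in(0,1)$, the $j$-th interval becomes at most two open annuli of total mass $a_j$.

On each of these annuli, replace $\rho_G$ by a uniform measure of the same mass on a circle. Choose the logarithm of its radius to be the $\rho_G$-average of $\log|\zeta|$ over the annulus. A circle of radius $e^t$ has potential $\max(\log|z|,t)$, which is convex in $t$. So the potential does not increase, and it is unchanged off the annuli. The resulting $\rho_j$ satisfy (ii), and $\|\rho_j-\rho_G\|=a_j$.
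\end{proof}

Taking $m=2$, the rationals as the $\mu^j$, and $a_j=2^{-j}$ gives the example in the introduction.

\subsection*{Necessity}

Statement (iii) implies (i), after $J$ is replaced by $G$ for finitely many $N$. Assume (i). The singular values satisfy
\[
s_1(W(\mu))\le\|J\Lambda\|_F+\theta|\mu|,\qquad s_{i+1}(W(\mu))\le s_i(J\Lambda).
\]
Choose $t\in(0,1]$ with $\theta^t\le N$. Weyl's inequality $\sum|\lambda_i|^t\le\sum s_i^t$ shows that $\E\int|\zeta|^t\,d\nu(W(\mu))$ is bounded. Hence $S_{N,\mu}\to U^{\rho_\mu}$ in $L^1_{\rm loc}$, in probability, whenever $\rho_\mu$ exists.

Eq.~\eqref{eq:max} for $d+1$ typical means gives $S_N\to U$. For the $\mu^j$ it then shows that $U^{\rho_j}\le U$, and that any $d+1$ of these potentials have maximum $U$. Both relations hold everywhere, since the functions are subharmonic.

The average of $U^{\rho_j}$ over a circle $|z|=r\ge r_0$ is at least $\log r$. Upper semicontinuity and $U^{\rho_j}\le U$ then force
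\begin{equation}\label{eq:out}
U^{\rho_j}(z)=U(z)=\log|z|\qquad(|z|\ge r_0).
\end{equation}
So $\rho_j$ is supported in $|z|\le r_0$. It is symmetric because $W$ is real. This proves (ii).

\subsection*{Construction of the ensemble}

Assume (ii). The functions $w_j=U-U^{\rho_j}$ are nonnegative, lower semicontinuous and integrable. By Eq.~\eqref{eq:out}, the open sets $D_j=\{w_j>0\}$ lie in $|z|<r_0$.

We rebuild a Gaussian sample $Y=G\Lambda$ from three pieces. The first is the part of $Y$ that lies within a few steps of the directions of $M$, and has bounded dimension. The second occupies most of the space and is tuned to give all the prescribed spectra at once. The third is decoupled from the others and restores the Gaussian moments.

Write $\R^N=\R^q\otimes\R^n$ and $e=n^{-1/2}(1,\dots,1)^T$. Then $\Lambda$ acts only on the first factor, and $u$ and the columns of $V$ lie in $\R^q\otimes e$. A matrix $X$ consists of $q^2$ blocks of size $n$. A \emph{word} $\omega(X)$ of length $|\omega|$ is a product of that many blocks and transposed blocks.

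We use the standard large-$n$ limit of Gaussian matrices \cite{voi,sch}. With probability tending to one, $\|Y\|\le3\max\sigma_i$. For a real linear combination $Q$ of words, $n^{-1}\tr Q(Y)$ converges in probability to its value for a free circular family. By rotation invariance, $e^TQ(Y)e$ has the same limit. Moreover,
\begin{equation}\label{eq:faith}
\lim n^{-1}\tr Q(Y)^TQ(Y)>0\qquad\text{if }Q\ne0,
\end{equation}
because in the Fock model distinct words of maximal length produce distinct basis tensors. We also fix a bounded deterministic sequence $Y^0_n$ that has the same limiting traces and satisfies $\nu(Y_n^0)\to\rho_G$.

Until Step 5, fix $k\ge2$ and keep only the indices $j\le k$. Write $\xi_j=\xi(\mu^j)$, and put
\[
\mathrm t(X)=(\tr\omega(X))_{1\le|\omega|\le k},\qquad\tau=\lim n^{-1}\mathrm t(Y).
\]
For a number $\epsilon\in(0,1/(6k))$ to be chosen in Step 4, let
\[
n_0=\lfloor(1-1/k)n\rfloor,\qquad\ell=\lceil\epsilon n\rceil,\qquad N_0=qn_0,\qquad L=q\ell .
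\]
Constants $C$ may depend on the model, on $k$ and on the first $k$ means, but \emph{not on $\epsilon$}. Constants $C'$ may depend on everything except $N$. All statements are for large $N$. In particular, a factor $e^{o(N)}$ is at most $2^L$.

\medskip\noindent
\emph{Step 1. An adjustable block.} The following quantitative form of pole assignment \cite{won} is proved in appendix A.

\begin{lemma}\label{l:block}
There are a constant $R_1\ge r_0+1$ depending only on the model, deterministic real $N_0\times N_0$ matrices $B$ and real unit vectors $b_0$ with the following properties. First,
\[
\|B\|\le R_1-1,\qquad\nu(B)\to\rho_G,\qquad n_0^{-1}\mathrm t(B)\to\tau .
\]
Second, fix $\kappa\ge2$ and let $\iota_1,\dots,\iota_{3L}$ be the standard basis of $\R^{3L}$. Define $Z$ on $\R^{3L}\oplus\R^{N_0}$ by
\[
Z\iota_l=\kappa\iota_{l+1}\quad(l<3L),\qquad Z\iota_{3L}=\kappa b_0,\qquad Z|_{\R^{N_0}}=B .
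\]
Let $f$ be a real polynomial of degree less than $N_0+2L$ with $|f|\le(\kappa/2)^Le^{N_0U}$ on $|z|\le R_1$. Then $f=y^T\adj(z-Z)\iota_1$ for a real vector $y$ with $|y|\le1$.
\end{lemma}

The polynomial $\chi(z)=\det(z-Z)=z^{3L}\det(z-B)$ does not depend on $\kappa$. Since $\nu(B)\to\rho_G$,
\begin{equation}\label{eq:detB}
\log|\det(z-B)|=N_0U(z)+o(N)\quad\text{locally uniformly on }|z|\ge R_1 .
\end{equation}

\medskip\noindent
\emph{Step 2. The neighbourhood of the mean.} Let $K_l$ be the span of the vectors $\omega(Y)e$ with $0\le|\omega|\le l$, and let $\mathcal K_l=\R^q\otimes K_l$. Both $Y$ and $Y^T$ map $\mathcal K_l$ into $\mathcal K_{l+1}$.

Let $\Omega$ be the event that $\|Y\|\le3\max\sigma_i$, that $|\mathrm t(Y)-n\tau|\le\epsilon n$, and that the Gram matrix of the vectors $\omega(Y)e$ with $|\omega|\le k+1$ is at least $c_0I$. By Eq.~\eqref{eq:faith}, $\mathbb P(\Omega)\to1$ for a suitable $c_0>0$ independent of $\epsilon$. We work on $\Omega$.

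Let $\Gamma$ be the compression of $Y$ to $\mathcal K_{k+1}$, a space of dimension at most $C$. Let $\Pi$ be the orthogonal projection onto $\mathcal K_{k+1}\ominus\mathcal K_k$, and put
\[
c=\Pi Y^{k+1}u,\qquad A=\Pi(Y^T)^{k+1}V .
\]
Each of the $q$ components of $Y^{k+1}(x\otimes e)$ is a combination of vectors $\omega(Y)e$ with distinct words of length $k+1$. Its coefficient vector has norm at least $|x|$. The same is true for $Y^T$. Hence $|c|^2\ge c_0$ and $A^TA\ge c_0I_d$.

The determinant below is affine in $\mu$ and affine in $x\in\C^d$. It therefore defines a real polynomial matrix $\mathcal A$ of size $d+1$ and degree at most $C$:
\begin{equation}\label{eq:A}
\det\big(z-\Gamma-M(\mu)-Axc^T\big)=\xi(\mu)\cdot\mathcal A(z)\binom1x .
\end{equation}
Its coefficients are at most $C(1+\theta)$. With $\mathcal R=(z-\Gamma)^{-1}$, the determinant formula for a rank-two perturbation gives
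\[
\mathcal A=\det(z-\Gamma)
\begin{pmatrix}1&0\\-\theta V^T\mathcal Ru&-\theta(c^T\mathcal Ru)\,V^T\mathcal RA\end{pmatrix}
\begin{pmatrix}1&-c^T\mathcal RA\\0&I_d\end{pmatrix}.
\]
For $l\le k$ we have $c^T\Gamma^lu=0$ and $V^T\Gamma^lA=0$. Expansion at infinity gives
\[
c^T\mathcal Ru=z^{-k-2}\big(|c|^2+O(1/|z|)\big),\qquad
V^T\mathcal RA=z^{-k-2}\big(A^TA+O(1/|z|)\big).
\]
So there is a radius $R\ge R_1+1$, independent of $\epsilon$, such that
\begin{equation}\label{eq:detA}
|\det\mathcal A(z)|\ge\theta^d/C\qquad(R\le|z|\le R+1).
\end{equation}

Given vectors $y_0,\dots,y_d$, let $Q=(y_1,\dots,y_d)$ and couple $\Gamma$ to $Z$ by
\[
X'=\begin{pmatrix}\Gamma&AQ^T\\ \iota_1c^T&Z+\iota_1y_0^T\end{pmatrix}.
\]
Define the polynomial vector $h=(h_0,\dots,h_d)$ by
\begin{equation}\label{eq:h}
h_0=\chi-y_0^T\adj(z-Z)\iota_1,\qquad h_i=y_i^T\adj(z-Z)\iota_1\quad(1\le i\le d).
\end{equation}
Then $h_0=\det(z-Z-\iota_1y_0^T)$ and $y_i^T(z-Z-\iota_1y_0^T)^{-1}\iota_1=h_i/h_0$ for $i\ge1$. The Schur complement formula and Eq.~\eqref{eq:A} yield
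\begin{equation}\label{eq:char}
\det(z-X'-M(\mu))=\xi(\mu)\cdot\mathcal A(z)h(z)\qquad\text{for all }\mu .
\end{equation}

\medskip\noindent
\emph{Step 3. Choice of the polynomials.} We need $\xi_j\cdot\mathcal Ah$ to be smaller than $e^{N_0U}$ by roughly $e^{-N_0w_j}$, for all $j$ at once. The forms $\xi_j$ may be linearly dependent. By (ii), however, those that must be small near any one point are independent. We solve the problem locally and glue the solutions. The next two lemmas are proved in appendix B.

\begin{lemma}\label{l:smooth}
For every $\epsilon'>0$ there is a smooth $\tilde w_j\ge0$, symmetric under conjugation and compactly supported in $D_j$, such that $\|\tilde w_j-w_j\|_{L^1}\le\epsilon'$ and $\Delta\tilde w_j\le\Delta U+\epsilon'$ on $D_j$.
\end{lemma}

Take $\epsilon'=\epsilon(1+r_0^2)^{-2}$ and put $\Phi=N_0U+\frac L2\log(1+|z|^2)$. Then
\begin{equation}\label{eq:curv}
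\Delta\Phi\ge\frac L{(1+|z|^2)^2},\qquad
\Delta(\Phi-N_0\tilde w_j)\ge\frac L{(1+|z|^2)^2}.
\end{equation}
For $b\in\C^{d+1}$ and for functions $F:\C\to\C^{d+1}$, define
\[
|b|_z^2=e^{-2\Phi(z)}\Big(|b|^2+\sum_{j\le k}|\xi_j\cdot b|^2e^{2N_0\tilde w_j(z)}\Big),\qquad
\|F\|^2=\int|F(z)|_z^2\,d^2z .
\]

\begin{lemma}\label{l:dbar}
(a) If $f$ is supported in $|z|\le R+1$ and $\|f\|<\infty$, then $\bar\partial g=f$ has a solution with $\|g\|\le\|f\|$, depending linearly on $f$.

(b) If $|z|\le R$ and $F$ is holomorphic within distance $1/N$ of $z$, then $|F(z)|_z\le C'N\|F\|$.

(c) If $|z|\le R$ and $b\in\C^{d+1}$, there is an entire $p$ with $p(z)=b$ and $\|p\|\le C'|b|_z$.
\end{lemma}

The entire functions of finite norm form a Hilbert space of polynomial vectors of degree at most $N_0+L$. The norm is invariant under $F(z)\mapsto\overline{F(\bar z)}$, so this space has an orthonormal basis with real coefficients. Let $p$ be the combination of that basis with independent standard real Gaussian coefficients, independent of $Y$. Let $\Omega'=\Omega\cap\{\|p\|\le N\}$. Since $\E\|p\|^2\le CN$, we have $\mathbb P(\Omega')\to1$.

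Fix a smooth radial $\psi$ that is 0 for $|z|\le R$ and 1 for $|z|\ge R+1$. Let $\mathbf e=(1,0,\dots,0)^T\in\R^{d+1}$. Use Lemma~\ref{l:dbar}(a) to solve
\[
\bar\partial g=(\bar\partial\psi)\,\chi\,\frac{\mathcal A\mathbf e}{\det\mathcal A},
\]
and replace $g(z)$ by its average with $\overline{g(\bar z)}$, which solves the same equation. By Eqs.~\eqref{eq:detB} and \eqref{eq:detA}, $\|g\|\le C^L$. Now set
\begin{equation}\label{eq:F}
F=p-g,\qquad h=\psi\chi\,\mathbf e+(\adj\mathcal A)F .
\end{equation}
Then $\bar\partial h=0$, so $h$ is entire, and it is real on the real axis.

For $|z|>R+1$ the function $F$ is holomorphic and has finite norm, so it is $O(|z|^{N_0+L})$. Thus $h-\chi\mathbf e$ is a polynomial vector of degree at most $N_0+L+C<N_0+2L$. The function $F$ is also holomorphic in $|z|<R$. On $\Omega'$, Lemma~\ref{l:dbar}(b) gives
\begin{equation}\label{eq:upper}
|F|\le C^Le^{N_0U},\qquad|\xi_j\cdot F|\le C^Le^{N_0(U-\tilde w_j)}\qquad(|z|\le R-1).
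\end{equation}
We also have $|\det(z-B)|\le e^{N_0U+o(N)}$ uniformly on $|z|\le R_1$. Indeed, replace $\log|z-\zeta|$ by $\log\max(|z-\zeta|,r)$, use $\nu(B)\to\rho_G$, and let $r\to0$.

It follows that $|h-\chi\mathbf e|\le C^Le^{N_0U}$ on $|z|\le R_1$. Lemma~\ref{l:block} with $\kappa=2C$ supplies vectors $y_i$ of norm at most 1 for which Eq.~\eqref{eq:h} holds. In particular $\|X'\|\le C$, with a constant independent of $\epsilon$. By Eqs.~\eqref{eq:char} and \eqref{eq:F},
\begin{equation}\label{eq:inside}
\det(z-X'-M(\mu))=\det\mathcal A(z)\;\xi(\mu)\cdot F(z)\qquad(|z|<R).
\end{equation}

The random part $p$ provides a matching lower bound. For any $\xi$, the number $\E|\xi\cdot p(z)|^2$ is the squared norm of the functional $p\mapsto\xi\cdot p(z)$. By Lemma~\ref{l:dbar}(c) it is at least $(C'|b|_z)^{-2}$ whenever $\xi\cdot b=1$. The real or the imaginary part carries half of this variance, and $g$ is independent of $p$. Hence
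\begin{equation}\label{eq:lower}
\mathbb P\Big(\Omega,\ |\xi\cdot F(z)|\le\frac1{N|b|_z}\Big)\le\frac{C'}N
\qquad(|z|<R,\ \xi\cdot b=1).
\end{equation}

\medskip\noindent
\emph{Step 4. Restoring the moments.} Let $\mathcal E$ be the linear span of the vectors $\mathrm t(X)$, over real block matrices $X$ of all block sizes. The next lemma is proved in appendix A.

\begin{lemma}\label{l:trace}
There is a $\delta>0$, depending only on $k$ and the model, with the following property. For all large $n'$ and every $x\in\mathcal E$ with $|x-\tau|\le\delta$, there is a real $X''$ with blocks of size $n'$ such that $\mathrm t(X'')=n'x$ and $\|X''\|\le C$.
\end{lemma}

Decompose $\R^n$ orthogonally as $K_{k+1}\oplus\R^{3\ell}\oplus\R^{n_0}\oplus\R^{n'}$. Then $n/(3k)\le n'\le n/k$. Let $X'$ act on $\R^q$ tensored with the first three summands. It has norm at most $C$, and it differs from $0\oplus B$ only in $3L+C$ rows and columns. Hence $|\mathrm t(X')-\mathrm t(B)|\le C\epsilon n$, and
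\[
|\mathrm t(Y)-\mathrm t(X')-n'\tau|\le C\epsilon n .
\]
We now choose $\epsilon$ so small that the right side is at most $\delta n'$, and that $C^L\le e^{N_0/k}$ in Eq.~\eqref{eq:upper}. Lemma~\ref{l:trace} gives $X''$ such that $X=X'\oplus X''$ satisfies
\[
\mathrm t(X)=\mathrm t(Y).
\]
The vector $c$ and the columns of $A$ are orthogonal to $\mathcal K_k$. So $X=Y$ and $X^T=Y^T$ on $\mathcal K_k$, which gives
\[
e^T\omega(X)e=e^T\omega(Y)e\qquad(|\omega|\le k).
\]
Off $\Omega'$ put $X=Y$, so that both identities always hold. The choices above can be made measurably, using Gram--Schmidt bases, the linear formulas behind Lemmas~\ref{l:block} and \ref{l:dbar}, and a fixed local inverse in Lemma~\ref{l:trace}.

Let $O$ be an independent Haar distributed orthogonal matrix on $\R^n$ that fixes $e$. Put $\tilde O=I_q\otimes O$ and define
\[
J=\tilde OX\tilde O^T\Lambda^{-1}.
\]
Take a polynomial of degree at most $k$ in the entries of $\tilde OX\tilde O^T$ and average it over $O$. By the first fundamental theorem for the orthogonal group \cite{weyl}, the result is a combination of complete contractions of the blocks with $e$ and $I-ee^T$. It is therefore a polynomial in the numbers $\tr\omega(X)$ and $e^T\omega(X)e$ with $|\omega|\le k$. These agree for $X$ and $Y$, and $\tilde OY\tilde O^T$ has the same law as $Y$. So $J$ is Gaussian to order $k$.

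Finally, $W(\mu)=\tilde O(X+M(\mu))\tilde O^T$. By Eq.~\eqref{eq:inside}, on $\Omega'$ its eigenvalues in $|z|<R$ are the zeros of $\xi(\mu)\cdot F$, together with at most $N/k+C$ other points.

\medskip\noindent
\emph{Step 5. The limit.} Let $k=k_N\to\infty$ so slowly that Steps 1--4 apply at size $N$. We also require that $1-\mathbb P(\Omega')$ and the right side of Eq.~\eqref{eq:lower} are at most $1/k$, that the extra eigenvalues number at most $2N/k$, and that $1+\sum_{j\le k}|\xi_j|\le N$. Then $N_0/N\to1$, and $\tilde w_j\to w_j$ in $L^1$ for each $j$.

Fix $j$ and a point $z$ of the disk $\mathbb D=\{|z|<r_0+1\}$. By (ii), the set $I(z)=\{l:z\in D_l\}$ has at most $d$ elements. By general position there is a vector $b$, independent of $N$, with
\[
\xi_j\cdot b=1,\qquad\xi_l\cdot b=0\quad(l\in I(z),\ l\ne j).
\]
Since $\tilde w_l(z)=0$ for $l\notin I(z)$, we have $|b|_z\le(N|b|+1)e^{-N_0(U-\tilde w_j)(z)}$. Eqs.~\eqref{eq:upper} and \eqref{eq:lower} now show that
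\[
\frac1{N_0}\log|\xi_j\cdot F(z)|-\big(U(z)-\tilde w_j(z)\big)\longrightarrow0\quad\text{in probability}.
\]
By Fubini's theorem, every subsequence has a further subsequence along which, almost surely, $N_0^{-1}\log|\xi_j\cdot F|\to U^{\rho_j}$ almost everywhere in $\mathbb D$. These functions are subharmonic and uniformly bounded above, so the convergence holds in $L^1_{\rm loc}(\mathbb D)$. Take Laplacians. Since $\rho_j$ has all its mass in $\mathbb D$, we obtain $\nu(W(\mu^j))\to\rho_j$ in probability.

If $\mu$ is outside the affine hulls named in (iii), then $\xi(\mu)$ is not in the span of the $\xi_l$ with $l\in I(z)$. Choose $b$ with $\xi(\mu)\cdot b=1$ and $\xi_l\cdot b=0$ for $l\in I(z)$. The same argument, with 0 in place of $\tilde w_j$, gives the limit $\rho_G$. This completes the proof of Theorem~\ref{t:inverse}.\qed

\section{Discussion}

The two theorems separate the ingredients of the result in \cite{ra,wei}. When limit spectra exist, the column structure of $M$ alone makes them the same for almost all means. Excluding the remaining means requires information about $J$, and Gaussian moments of any fixed order do not provide it. By the equivalence of (i) and (iii), once the typical law is $\rho_G$, such moments rule out no pattern at means in general position that the second moments allow. In particular, the pair covariance cannot replace the invariance assumed in \cite{wei}.

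For two types the description is complete. Among ensembles with $\E J_{ab}^2=1/N$ that have a limit spectrum at every mean and typical law $\rho_G$, the possible maps $\mu\mapsto\rho_\mu$ are exactly those with countably many exceptions that satisfy (ii). In that case the sets $D_j$ are disjoint. For three or more types, Theorem~\ref{t:inverse} prescribes the spectra only at means in general position.

There are other limits to what we have proved. We give no rate for $k_N$, and we do not solve the inverse problem for typical laws other than $\rho_G$. The examples with $s>0$ in Theorem~\ref{t:defect}(c) are not claimed to satisfy any moment normalization. All our ensembles are finely tuned. They show what the column structure and the moments imply, and they do not conflict with the conclusion of \cite{wei} for invariant ensembles.

\section*{Appendix}
\appendix
\section{The matrix lemmas}

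\begin{proof}[Proof of Lemma~\ref{l:block}]
\emph{Step 1. Separating the eigenvalues.} Put $Y^0_{n_0}$ in real Schur form, with each $2\times2$ diagonal block having equal diagonal entries. If such a block has eigenvalues with imaginary part less than $1/N$ in modulus, then one of its off-diagonal entries is smaller than $1/N$. Set that entry to zero, so that the block splits into two $1\times1$ blocks.

Rank the blocks by the real part of their eigenvalues, giving two consecutive ranks to each $2\times2$ block. Add a real multiple of the identity to each block, so that a block with first rank $i$ has real part equal to the $i/N_0$-quantile of $\operatorname{Re}\zeta$ under $\rho_G$. Call the result, in the original basis, $B$.

The shifts are bounded, and their mean square tends to zero because the quantile functions converge. Hence $B$ is bounded, $\|B-Y^0_{n_0}\|_F^2=o(N)$, and $\nu(B)\to\rho_G$. The normalized traces have unchanged limits. This gives the first assertion.

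\emph{Step 2. The derivative at an eigenvalue.} The law of $\operatorname{Re}\zeta$ has bounded density, so the real parts of distinct blocks differ by at least $1/(CN)$. Fix an eigenvalue $\lambda$. Its conjugate, if different, is at distance at least $2/N$. The $i$-th nearest of the other eigenvalues is at distance at least $i/(CN)$. Thus the eigenvalues are simple. With $\chi_B=\det(z-B)$, for fixed $r\in(0,1)$ we get
\[
\log|\chi_B'(\lambda)|\ge\sum_{\lambda'}\log\max(|\lambda-\lambda'|,r)-CrN-\log N .
\]
The sum is at least $N_0U(\lambda)-o(N)$, uniformly in $\lambda$, by weak convergence and equicontinuity. Since $r$ is arbitrary,
\begin{equation}\label{eq:der}
|\chi_B'(\lambda)|\ge e^{N_0U(\lambda)-o(N)} .
\end{equation}
Let $x_\lambda$ be unit vectors with $x_\lambda^TB=\lambda x_\lambda^T$. A uniformly random real unit vector $b_0$ has $|x_\lambda^Tb_0|<N^{-2}$ with probability $O(N^{-3/2})$. So we can fix $b_0$ with $|x_\lambda^Tb_0|\ge N^{-2}$ for all $\lambda$.

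\emph{Step 3. Interpolation.} For $y=(\alpha_1,\dots,\alpha_{3L},y_B)$, solving along the chain gives
\[
y^T\adj(z-Z)\iota_1=\chi_B\sum_{l=1}^{3L}\alpha_l\kappa^{l-1}z^{3L-l}+\kappa^{3L}y_B^T\adj(z-B)b_0 .
\]
Divide $f=\chi_Bf_1+f_2$, with $\deg f_1<2L$ and $\deg f_2<N_0$. The coefficients of $f_1$ are Laurent coefficients of $f/\chi_B$ on $|z|=R_1$. By Eq.~\eqref{eq:detB} they are at most $(\kappa/2)^Le^{o(N)}$. Only indices $l>L$ are needed to represent $f_1$, so $|\alpha_l|\le2^{-L}e^{o(N)}$. For $f_2$, take
\[
y_B=\kappa^{-3L}\sum_\lambda\frac{f(\lambda)}{\chi_B'(\lambda)}\,\frac{x_\lambda}{x_\lambda^Tb_0}.
\]
This vector is real, since the terms for $\lambda$ and $\bar\lambda$ are conjugate. Partial fractions show that $\kappa^{3L}y_B^T(z-B)^{-1}b_0=f_2/\chi_B$. By Eq.~\eqref{eq:der}, $|y_B|\le2^{-L}e^{o(N)}$. Hence $|y|\le1$ for large $N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:trace}]
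For $v\in\mathcal E$, let $\mathcal D_v(X)$ be the gradient of $v\cdot\mathrm t(X)$ for the Frobenius inner product. Its blocks are linear combinations of words, with coefficients linear in $v$ and independent of the block size. If all these combinations are zero, then $v\cdot\mathrm t(X)=v\cdot\mathrm t(0)=0$ for every $X$, and so $v=0$.

Consider the maps from $\mathcal E$ to $\mathcal E$ given by
\[
\Psi_{n'}(v)=\frac1{n'}\,\mathrm t\big(Y^0_{n'}+\mathcal D_v(Y^0_{n'})\big).
\]
They are polynomials of degree at most $k$, and their coefficients converge. The limit $\Psi$ has $\Psi(0)=\tau$. By Eq.~\eqref{eq:faith}, for $v\ne0$,
\[
v\cdot\Psi'(0)v=\lim\frac1{n'}\|\mathcal D_v(Y^0_{n'})\|_F^2>0 .
\]
So $\Psi'(0)$ is invertible. By the inverse function theorem, for all large $n'$ the maps $\Psi_{n'}$ have continuous, uniformly bounded local inverses on one fixed ball about $\tau$.
\end{proof}

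\section{The analytic lemmas}

\begin{proof}[Proof of Lemma~\ref{l:smooth}]
Drop the index $j$, and let $a>0$ be small. Let $\varrho\ge0$ be a uniformly continuous function on $\C$ that equals $\Delta U$ on $|z|<r_0$. Then $\Delta w\le\varrho$.

\emph{Step 1.} We use the inf-convolution \cite{ll}
\[
w^t(z)=\inf_\zeta\{w(z+\zeta)+|\zeta|^2/t\}.
\]
It satisfies $0\le w^t\le w$, and it increases to $w$ as $t\downarrow0$. The function $w^t-|z|^2/t$ is concave, so $w^t$ is continuous. Averaging over $|\zeta|\le t^{1/4}$ gives $w^t=O(t^{-1/2})$. The infimum can therefore be restricted to $|\zeta|=O(t^{1/4})$.

For small $t$, all these translates of $w$ have Laplacian at most $\varrho+a$. After subtracting a solution of $\Delta H=\varrho+a$ they are superharmonic, and so is their continuous infimum. Thus $\Delta w^t\le\varrho+a$. Fix such a $t$ with $\|w^t-w\|_{L^1}\le a$.

\emph{Step 2.} Since $\int_0^adx/x=\infty$, there are $a_0\in(0,a)$ and a smooth convex function $\Theta$ on $[0,\infty)$ with
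\[
\Theta=0\text{ on }[0,a_0],\qquad\Theta'=1\text{ on }[a,\infty),\qquad x\Theta''(x)\le at/4 .
\]
Let $\hat w$ be a radial mollification of $w^t$, so fine that $|\hat w-w^t|\le a_0/2$ and $\Delta\hat w\le\varrho+2a$. It is nonnegative and its Hessian is at most $2/t$. Taylor's inequality at the displacement $-t\nabla\hat w/2$ gives $|\nabla\hat w|^2\le4\hat w/t$.

Put $\tilde w=\Theta(\hat w)$. Then
\[
\Delta\tilde w=\Theta'(\hat w)\Delta\hat w+\Theta''(\hat w)|\nabla\hat w|^2\le\varrho+3a .
\]
The support of $\tilde w$ lies in $\{w^t\ge a_0/2\}$, which is a compact subset of $D$. Also $|\tilde w-w^t|\le2a$, and every operation preserves the symmetry. Taking $a$ small proves the lemma.
\end{proof}

For Lemma~\ref{l:dbar} we use two scalar results, in which $C_0$ is an absolute constant.

\medskip\noindent
(H) \cite{hor}. If $\phi$ is subharmonic on $\C$ and $\Delta\phi\ge L(1+|z|^2)^{-2}$, then $\bar\partial g=f$ has a solution with
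\[
\int|g|^2e^{-2\phi}\le\frac{C_0}L\int|f|^2(1+|z|^2)^2e^{-2\phi}
\]
whenever the right side is finite. The solution of least norm is linear in $f$.

\medskip\noindent
(OT) \cite{ot}. If $\phi$ is continuous and subharmonic on a disk of radius at most 1 centred at $z$, there is a holomorphic $f$ on that disk with $f(z)=1$ and $\int|f|^2e^{-2\phi}\le C_0e^{-2\phi(z)}$.

\begin{proof}[Proof of Lemma~\ref{l:dbar}]
\emph{Step 1. Local coordinates.} The supports of the $\tilde w_j$ are finitely many compact sets, and each point lies in at most $d$ of them. Cover $\C$ by $\{|z|>r_0\}$ and finitely many open disks contained in $|z|<r_0+1$, so that each member $\mathcal O_a$ of the cover meets at most $d$ supports. The cover does not depend on $N$.

The $\xi_j$ whose supports meet $\mathcal O_a$ are linearly independent. Complete them to a basis $\beta_0,\dots,\beta_d$. Assign the weight $\Phi_i=\Phi-N_0\tilde w_j$ to $\beta_i=\xi_j$, and the weight $\Phi_i=\Phi$ to each added vector. Then, up to factors $C'$,
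\begin{equation}\label{eq:diag}
|b|_z^2\asymp\sum_{i=0}^d|\beta_i\cdot b|^2e^{-2\Phi_i(z)}\qquad(z\in\mathcal O_a).
\end{equation}
By Eq.~\eqref{eq:curv}, (H) applies to each coordinate in this basis. Let $\mathcal S_a$ be the resulting solution operator.

\emph{Step 2. Gluing.} Take a partition of unity $\psi_a$ subordinate to the cover. Take smooth $\tilde\psi_a$ with values in $[0,1]$, supported in $\mathcal O_a$ and equal to 1 on the support of $\psi_a$. Define
\[
\mathcal Sf=\sum_a\tilde\psi_a\,\mathcal S_a(\psi_af),\qquad
\mathcal Tf=\sum_a(\bar\partial\tilde\psi_a)\,\mathcal S_a(\psi_af).
\]
Then $\bar\partial\mathcal Sf=f+\mathcal Tf$. For $f$ supported in $|z|\le R+1$, (H) and Eq.~\eqref{eq:diag} give
\[
\|\mathcal Sf\|+\|\mathcal Tf\|\le C'L^{-1/2}\|f\| ,
\]
and $\mathcal Tf$ is supported in the same disk. Since $L\to\infty$, the function $g=\mathcal S(1+\mathcal T)^{-1}f$ proves (a).

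The weights $\Phi$ and $\Phi-N_0\tilde w_j$ have Lipschitz constant at most $C'N$ on $|z|\le R+1$. The mean value inequality on a disk of radius $1/N$ proves (b).

\emph{Step 3. Prescribed values.} We follow the usual peak section argument \cite{tian}. Choose $r\in(0,1]$, independent of $N$, such that each disk of radius $r$ centred in $|z|\le R$ lies in some $\mathcal O_a$. By Eq.~\eqref{eq:curv}, the functions $\Phi_i(\zeta)-c_1L|\zeta-z|^2$ are subharmonic on this disk for a fixed $c_1>0$. Applying (OT) to each coordinate gives a holomorphic $f$ with $f(z)=b$ and
\[
\int_{|\zeta-z|<r}|f(\zeta)|_\zeta^2\,e^{2c_1L|\zeta-z|^2}\,d^2\zeta\le C'|b|_z^2 .
\]
Let $\psi$ be a cutoff supported in the disk and equal to 1 for $|\zeta-z|\le r/2$. By (a), there is a $g$ with $\bar\partial g=f\,\bar\partial\psi$ and $\|g\|\le C'e^{-c_1Lr^2/4}|b|_z$.

The function $p=\psi f-g$ is entire and $\|p\|\le C'|b|_z$. By (b), $|p(z)-b|_z=|g(z)|_z\le\frac12|b|_z$ for large $N$. Apply the same construction to the error, and sum the resulting geometric series. This proves (c).
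\end{proof}

\begin{thebibliography}{99}
\bibitem{ra} K. Rajan and L. F. Abbott, Eigenvalue spectra of random matrices for neural networks, Phys. Rev. Lett. 97, 188104 (2006).
\bibitem{wei} Y. Wei, Eigenvalue spectra of asymmetric random matrices for multi-component neural networks, Phys. Rev. E 85, 066116 (2012); arXiv:1206.5317.
\bibitem{tv} T. Tao and V. Vu, with an appendix by M. Krishnapur, Random matrices: universality of ESDs and the circular law, Ann. Probab. 38 (2010).
\bibitem{bor} C. Bordenave, On the spectrum of sum and product of non-Hermitian random matrices, Electron. Commun. Probab. 16 (2011).
\bibitem{tao} T. Tao, Outliers in the spectrum of iid matrices with bounded rank perturbations, Probab. Theory Related Fields 155 (2013).
\bibitem{afm} Y. Ahmadian, F. Fumarola and K. D. Miller, Properties of networks with partially structured and partially random connectivity, Phys. Rev. E 91, 012820 (2015).
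\bibitem{chnr} N. Cook, W. Hachem, J. Najim and D. Renfrew, Non-Hermitian random matrices with a variance profile (I), Electron. J. Probab. 23 (2018); (II), J. Theoret. Probab. 35 (2022), arXiv:2007.15438, Theorem 2.3 and section 4.
\bibitem{gkz} A. Guionnet, M. Krishnapur and O. Zeitouni, The single ring theorem, Ann. of Math. 174 (2011).
\bibitem{bgr} F. Benaych-Georges and J. Rochet, Outliers in the single ring theorem, Probab. Theory Related Fields 165 (2016).
\bibitem{ak} J. Alt and T. Kr\"uger, Inhomogeneous circular law for correlated matrices, J. Funct. Anal. 281 (2021).
\bibitem{sn} P. \'Sniady, Random regularization of Brown spectral measure, J. Funct. Anal. 193 (2002).
\bibitem{hs} Y. Han and Z. Song, A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices, arXiv:2611.25547 (2026).
\bibitem{es} A. Eremenko and M. Sodin, The value distribution of meromorphic functions and meromorphic curves from the point of view of potential theory, Algebra i Analiz 3, no. 1 (1991); St. Petersburg Math. J. 3 (1992).
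\bibitem{icm} A. Eremenko, Value distribution and potential theory, Proceedings of the International Congress of Mathematicians, Beijing (2002).
\bibitem{sod} M. Sodin, Value distribution of sequences of rational functions, Adv. Soviet Math. 11 (1992).
\bibitem{dra} D. Drasin, The inverse problem of the Nevanlinna theory, Acta Math. 138 (1977).
\bibitem{apr} L. Ambrosio, A. C. Ponce and R. Rodiac, Critical weak-$L^p$ differentiability of singular integrals, Rev. Mat. Iberoam. 36 (2020); arXiv:1810.03924.
\bibitem{voi} D. Voiculescu, Limit laws for random matrices and free products, Invent. Math. 104 (1991).
\bibitem{sch} H. Schultz, Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases, Probab. Theory Related Fields 131 (2005).
\bibitem{won} W. M. Wonham, On pole assignment in multi-input controllable linear systems, IEEE Trans. Automat. Control 12 (1967).
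\bibitem{weyl} H. Weyl, The Classical Groups, Princeton University Press (1939).
\bibitem{ll} J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert spaces, Israel J. Math. 55 (1986).
\bibitem{hor} L. H\"ormander, $L^2$ estimates and existence theorems for the $\bar\partial$ operator, Acta Math. 113 (1965).
\bibitem{ot} T. Ohsawa and K. Takegoshi, On the extension of $L^2$ holomorphic functions, Math. Z. 195 (1987).
\bibitem{tian} G. Tian, On a set of polarized K\"ahler metrics on algebraic manifolds, J. Differential Geom. 32 (1990).
\end{thebibliography}

\end{document}
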